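# A Short Proof of the Safety Bound for Gaussian Processes in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe active learning needs upper bounds on the probability that a Gaussian process (GP) crosses a threshold along a trajectory. Tebbe et al. (2024) obtain such a bound from one median and one variance. Their proof quotes the sharp Borell-TIS inequality, a consequence of Gaussian isoperimetry. We prove the bound, including the isoperimetric inequality behind it, in about a page of basic Itô calculus. An integrating factor represents any nontrivial Gaussian event as a half-space with an adapted normal direction, and a shift in that direction gives the exact Gaussian tail. No symmetrization, functional inequality or boundary measure is needed.

## 1 INTRODUCTION

When a physical system is explored along a trajectory, a safety indicator must stay positive on the whole path. If the indicator is modelled by a posterior GP $(Z_t)_{t\in T}$ with mean $\mu_t>0$, the risk of the trajectory is
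$$P^*=P\Big(\inf_{t\in T}Z_t\le 0\Big).$$
Small risks are expensive to estimate by simulation, whereas medians are cheap. The central result of Tebbe et al. (2024, Theorem 4) exploits this. Let $\widetilde m$ be the median of $\sup_t(\mu_t-Z_t)/\mu_t$, and let $\widetilde\sigma^2=\sup_t\operatorname{Var}(Z_t)/\mu_t^2$. For $\widetilde m\le1$, the result reads
$$P^*\le P^\dagger:=1-\Phi\Big(\frac{1-\widetilde m}{\widetilde\sigma}\Big),\tag{1}$$
where $\Phi$ is the standard normal distribution function.

A rescaling reduces (1) to the sharp, median form of the Borell-TIS inequality, and all the difficulty lies in that inequality. The familiar short proofs of Gaussian concentration give tails like $e^{-u^2/2}$ around the mean, which do not yield (1).

For a half-space, the exact tail is obtained by shifting the Gaussian measure along the normal vector. We show that the same computation works for every set, provided that the normal vector may depend on the past of a Brownian motion. Our contributions are as follows:

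- We construct an *adapted normal direction* explicitly, see Lemma 1.
- We deduce the *sharp Borell-TIS inequality* by one change of measure, see Theorem 2.
- We obtain the *safety bound* for arbitrary separable GPs, see Theorem 4. The original statement fails in a degenerate case on infinite index sets (Section 5.2), and we prove it in every case in which it is true.

For completeness, we also derive the guarantees of the three adaptive sampling schemes of Tebbe et al., see Theorem 5.

## 2 PRELIMINARIES

### 2.1 Gaussian measures and processes

We write $\varphi=\Phi'$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. For $A\subset\mathbb R^d$ and $\lambda\ge0$, let $A_\lambda=\{x:\operatorname{dist}(x,A)\le\lambda\}$. Separability of a GP is used only to replace $T$ by a countable subset on which the process almost surely has the same supremum and infimum.

### 2.2 Brownian motion

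Let $(W_s)_{s\in[0,1]}$ be a standard Brownian motion in $\mathbb R^d$, with augmented filtration $(\mathcal F_s)$. The time $s$ is auxiliary and unrelated to the trajectory parameter $t$.

Besides Itô's formula and martingale convergence, we use one textbook fact. Suppose that $g$ is progressively measurable and $\int_0^1|g_s|^2ds$ is bounded by a constant. Then $\int_0^s g\cdot dW$ is continuous on the closed interval $[0,1]$, and
$$\mathbb E\exp\Big(\int_0^1g\cdot dW-\frac12\int_0^1|g_s|^2ds\Big)=1.\tag{2}$$
This is the bounded case of Novikov's criterion (Karatzas and Shreve, 1991, Section 3.5).

## 3 RELATED WORK

Tebbe et al. take the Borell-TIS inequality from van der Vaart and Wellner (1996). The underlying isoperimetric inequality is due to Sudakov and Tsirelson (1974) and Borell (1975), who derived it from isoperimetry on spheres. Ehrhard (1983) proved it by symmetrization. Bobkov (1997) combined a two-point inequality, tensorization and the central limit theorem. These proofs need no stochastic calculus, but they are considerably longer than ours.

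The shortest earlier proofs known to us use a semigroup (Bakry and Ledoux, 1996) or Brownian motion (Capitaine et al., 1997; Barthe and Maurey, 2000). They reach the bound needed here in three stages:

1. Prove Bobkov's inequality $I(\int f\,d\gamma)\le\int\sqrt{I(f)^2+|\nabla f|^2}\,d\gamma$, where $I=\varphi\circ\Phi^{-1}$. This requires following the joint evolution of a function and its gradient, and checking the sign of a quadratic form.
2. Approximate indicator functions, to bound the boundary measure of a set.
3. Integrate that bound along the enlargements of the set.

Our argument has none of these stages. It starts from the indicator itself and ends at the enlargement. Apart from inclusions of events, its only estimate is $|\int_0^1h_s\,ds|^2\le\int_0^1|h_s|^2ds$.

Several ingredients come from earlier work. Borell (2003) applied $\Phi^{-1}$ to the heat flow and obtained equation (3) below. Van Handel (2018) combined that equation with discount factors of the form we use, in order to represent its solution as the value of a stochastic game. Eldan (2015) matched the martingale $P(W_1\in A\mid\mathcal F_s)$ with that of a half-space by a time change. He compared the two clocks to prove noise stability, and obtained isoperimetry as a limit. These last two papers are the closest to ours. Bounding an adapted shift by its energy is familiar from stochastic proofs of transport inequalities, see Lehec (2013).

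What we add is the observation that, for an indicator, the discounted gradient has energy exactly one on almost every path, so that using it as a drift proves the enlargement inequality at once. We are not aware of an earlier appearance of this argument.

## 4 SHARP TAIL BOUNDS FOR GAUSSIAN PROCESSES

### 4.1 Adapted normal direction

A half-space of measure $\Phi(a)$ has the form $\{x:e\cdot x>-a\}$ with $|e|=1$. The following lemma provides a substitute for $e$ when the set is arbitrary.

**Lemma 1.** *Let $A\subset\mathbb R^d$ be a Borel set with $\gamma(A)=\Phi(a)$, $a\in\mathbb R$. There is a progressively measurable $\mathbb R^d$-valued process $h$ such that, almost surely,*
$$\int_0^1|h_s|^2ds=1,\qquad\text{and}\qquad N:=\int_0^1h\cdot dW>-a\ \Longrightarrow\ W_1\in A.$$

*Proof.* For $s<1$, let $p(s,x)=P(x+W_{1-s}\in A)$. This is the convolution of $\mathbf 1_A$ with a heat kernel. Hence it is smooth, takes values in $(0,1)$, and solves $\partial_sp+\frac12\Delta p=0$. Write $p=\Phi(y)$. Since $\varphi'(y)=-y\varphi(y)$, we get
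$$\partial_sy+\tfrac12\Delta y=\tfrac12\,y\,|\nabla y|^2.\tag{3}$$
Put $Y_s=y(s,W_s)$ and $v_s=\nabla y(s,W_s)$. By Itô's formula, on $[0,1)$,
$$dY_s=v_s\cdot dW_s+\tfrac12|v_s|^2\,Y_s\,ds,\qquad Y_0=a.$$
We remove the drift with an integrating factor. Define
$$\rho_s=\exp\Big(-\frac12\int_0^s|v_z|^2dz\Big),\qquad h_s=\rho_sv_s,$$
and $h_1=0$. Then $d(\rho_sY_s)=h_s\cdot dW_s$ and $d(\rho_s^2)=-|h_s|^2ds$. That is, for $s<1$,
$$\rho_sY_s=a+\int_0^sh\cdot dW,\qquad\int_0^s|h_z|^2dz=1-\rho_s^2.\tag{4}$$

Now let $s\uparrow1$. The second identity gives $\int_0^1|h_s|^2ds\le1$. So $N$ is well defined, and $\rho_sY_s$ converges to the finite limit $a+N$. On the other hand, $W_1=\lim_{s\uparrow1}W_s$, so martingale convergence gives
$$\Phi(Y_s)=P(W_1\in A\mid\mathcal F_s)\to\mathbf 1_A(W_1)\quad\text{almost surely.}$$
Thus $Y_s\to+\infty$ if $W_1\in A$, and $Y_s\to-\infty$ otherwise. In both cases the convergence of $\rho_sY_s$ forces $\rho_s\to0$, and (4) yields $\int_0^1|h_s|^2ds=1$. If $W_1\notin A$, then also $a+N=\lim\rho_sY_s\le0$. ∎

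### 4.2 Analytical bound

Shifting the Brownian motion in the direction $h$ gives the classical tail bound, at every quantile.

**Theorem 2 (Borell-TIS inequality).** *Let $X_t$, $t\in T$, be a centered separable GP with all variances at most $\sigma^2$, where $0<\sigma<\infty$, and let $S=\sup_tX_t$. If $P(S\le q)\ge\Phi(a)$ for some $q,a\in\mathbb R$, then*
$$P(S>q+u)\le1-\Phi(a+u/\sigma)\qquad\text{for all }u\ge0.$$

*Proof.* We first show that, for Borel $A\subset\mathbb R^d$ and $\lambda\ge0$,
$$\gamma(A)\ge\Phi(a)\quad\Longrightarrow\quad\gamma(A_\lambda)\ge\Phi(a+\lambda).\tag{5}$$
This is trivial if $\gamma(A)=1$. Otherwise we may increase $a$ until $\gamma(A)=\Phi(a)$. Take $h$ and $N$ from Lemma 1, and set
$$\Lambda=e^{\lambda N-\lambda^2/2},\qquad G=W_1-\lambda\int_0^1h_s\,ds.$$
Apply (2) to $g=\theta h$ and to $g=\lambda h+\xi$, for constants $\theta\in\mathbb R$ and $\xi\in\mathbb R^d$. Since $\int_0^1|h_s|^2ds=1$, this gives
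$$\mathbb E\,e^{\theta N}=e^{\theta^2/2},\qquad\mathbb E\big[\Lambda\,e^{\xi\cdot G}\big]=e^{|\xi|^2/2}.$$
So $N$ is standard normal under $P$, and $G$ has law $\gamma$ under the probability measure $\Lambda\,dP$. By Cauchy–Schwarz, $|G-W_1|\le\lambda$. Hence $N>-a$ implies $G\in A_\lambda$, and
$$\gamma(A_\lambda)=\mathbb E\big[\Lambda\,\mathbf 1(G\in A_\lambda)\big]\ge\mathbb E\big[\Lambda\,\mathbf 1(N>-a)\big]=\int_{-a}^\infty\varphi(x-\lambda)\,dx=\Phi(a+\lambda).$$
This proves (5).

By separability, we may take $T=\{t_1,t_2,\dots\}$. Let $S_k=\max_{j\le k}X_{t_j}$, and let $b_1,\dots,b_k$ be the rows of the symmetric square root of the covariance matrix of $(X_{t_j})_{j\le k}$. Then $S_k$ is distributed as $f(x)=\max_jb_j\cdot x$ under $\gamma$, and $f$ is $\sigma$-Lipschitz because $|b_j|\le\sigma$. Applying (5) to $A=\{f\le q\}$ and $\lambda=u/\sigma$ gives
$$P(S_k\le q+u)\ge\Phi(a+u/\sigma).$$
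These events decrease to $\{S\le q+u\}$ as $k$ grows. ∎

**Remark 3.** For a GP $Z$ with mean $\mu_t>0$, we use the centering of Tebbe et al., $X_t=(\mu_t-Z_t)/\mu_t$. With $S=\sup_tX_t$, the identity $Z_t=\mu_t(1-X_t)$ gives
$$\Big\{\inf_tZ_t<0\Big\}=\{S>1\}.$$
We may assume that $T$ is countable. Indeed, passing to a separating set preserves $\inf_tZ_t$, as well as the inequalities $P(S\le\widetilde m)\ge\frac12$ and $\operatorname{Var}(X_t)\le\widetilde\sigma^2$. Theorem 2 with $a=0$ then gives
$$P(S>\widetilde m+u)\le1-\Phi(u/\widetilde\sigma),\qquad u\ge0.\tag{6}$$
For $\widetilde\sigma=\infty$ the right side is $\frac12$, and (6) holds by the definition of a median. For $\widetilde\sigma=0$ we have $Z=\mu$ and $P^\dagger=0$, and the theorem below is trivial.

Taking $u=1-\widetilde m$ in (6) proves the first assertion of the safety bound.

**Theorem 4.** *Let $Z_t$, $t\in T$, be a separable GP with mean $\mu_t>0$, and suppose that $\widetilde m\le1$. Then*
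$$P\Big(\inf_{t\in T}Z_t<0\Big)\le P^\dagger.$$
*Moreover, $P^*\le P^\dagger$ in each of the following cases:*

1. *$T$ is finite;*
2. *$\inf_t\mu_t>0$ and $\widetilde m<1$;*
3. *most generally, $P^*<1$.*

It remains to account for the tie $\inf_tZ_t=0$. In case 1 the tie has probability zero, because each $Z_t$ is Gaussian with nonzero mean. In case 2, $\inf_tZ_t\le0$ implies $S\ge1$, and we let $u\uparrow1-\widetilde m$ in (6). These two cases cover all discretizations, and all continuous means on $[0,1]$ for which $P^\dagger<\frac12$. In case 3 the tie again has probability zero, see Section 7.1.

Since $P^\dagger\le\frac12$, condition 3 is also necessary for (1). Thus Theorem 4 contains every true instance of the original statement.

### 4.3 Adaptive sampling (AMC, AB, ABM)

We recall the three schemes of Tebbe et al. Let $T$ be finite, $\mu_t>0$ and $\widetilde\sigma>0$. Fix a risk level $\alpha\in(0,\frac12]$, a tolerance $\epsilon\in(0,1)$ and sample sizes $M_1<M_2<\dots$, and put
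$$\epsilon_r=\frac{6\epsilon}{\pi^2r^2},\qquad c_r=\sqrt{\frac{2}{M_r}\log\frac1{\epsilon_r}}.$$
Let $Q$ be the law of a sequence of independent simulated paths, and let $\widehat P_r$ be the fraction of unsafe paths among the first $M_r$. Let $q_r^\pm$ be confidence bounds for the median, such as order statistics, chosen so that $Q(q_r^+<\widetilde m)\le\epsilon_r$ and $Q(q_r^->\widetilde m)\le\epsilon_r$.

Each scheme reports "safe" when $\widehat P_r^+<\alpha$, and "unsafe" when $\widehat P_r^->\alpha$.

- **AMC** uses $\widehat P_r^+=\widehat P_r+c_r\sqrt{\alpha(1-\alpha)}$ and $\widehat P_r^-=\widehat P_r-c_r^2/4-c_r\sqrt\alpha$.
- **AB** uses $\widehat P_r^\pm=1-\Phi\big((1-q_r^\pm)/\widetilde\sigma\big)$.
- **ABM** uses the smaller of these two upper bounds, each computed with tolerance $\epsilon/2$, and the lower bound of AMC.

The following statement collects their Theorems 1 and 5 and Corollary 6.

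**Theorem 5.** *Let $P^\circ=P^*$ for AMC and ABM, and $P^\circ=P^\dagger$ for AB. If $P^\circ\ge\alpha$, then*
$$Q(\exists r:\widehat P_r^+<\alpha)\le\epsilon.$$
*If $P^\circ\le\alpha$, then*
$$Q(\exists r:\widehat P_r^->\alpha)\le\epsilon.$$

The proof, given in Section 7.2, follows their union bound, and we claim no novelty for it. The restriction $\alpha\le\frac12$ appears in their proof, though not in their statement. Section 5.3 shows that it cannot simply be dropped.

## 5 EXAMPLES

### 5.1 Half-spaces

For $A=\{x:e\cdot x>-a\}$ with $|e|=1$, we have $y(s,x)=(a+e\cdot x)/\sqrt{1-s}$. Hence $\rho_s=\sqrt{1-s}$ and $h_s=e$. The construction recovers the ordinary normal vector, and (5) is an equality.

### 5.2 A vanishing safety margin

Let $T=(0,1]$ and $Z_t=t(1-\eta)$, with $\eta$ standard normal. Then $X_t=\eta$, $\widetilde m=0$ and $\widetilde\sigma=1$. We find $P(\inf_tZ_t<0)=1-\Phi(1)=P^\dagger$, so Theorem 4 is sharp. However, $Z_t\to0$ as $t\downarrow0$, so $P^*=1$. Thus (1) does not hold for every separable GP with positive mean.

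### 5.3 A lax safety requirement

Run AMC with $P^*=\alpha=0.99$, $\epsilon=0.005$ and $M_1=1$. With probability $0.01>\epsilon$ the first path is safe, and then $\widehat P_1^+<0.35<\alpha$. So Theorem 5 does not extend to all $\alpha<1$.

## 6 CONCLUSION

The safety bound of Tebbe et al. follows from the two identities in (4) and one exponential change of measure. The identities show that a Gaussian event has an adapted normal direction of unit energy. After that, the computation is the same as for a half-space. Because it applies to all Borel sets, the argument also proves the Gaussian isoperimetric inequality (5) in full.

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123:259–281.

Barthe, F. and Maurey, B. (2000). Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 36:419–434.

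Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 25:206–214.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30:207–216.

Borell, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris*, 337:663–666.

Capitaine, M., Hsu, E. P., and Ledoux, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Probab.*, 2:71–81.

Cirel'son, B. S., Ibragimov, I. A., and Sudakov, V. N. (1976). Norms of Gaussian sample functions. *Lecture Notes in Math.*, 550:20–41.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53:281–301.

Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 201:561–624. arXiv:1307.2781.

Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer.

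Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49:885–899.

Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 10:29–35.

Prékopa, A. (1971). Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math. (Szeged)*, 32:301–316.

Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI*, 41:14–24.

Tebbe, J., Zimmer, C., Steland, A., Lange-Hegermann, M., and Mies, F. (2024). Efficiently computable safety bounds for Gaussian processes in active learning. *AISTATS*. arXiv:2402.18260.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van Handel, R. (2018). The Borell–Ehrhard game. *Probab. Theory Related Fields*, 170:555–585. arXiv:1605.00285.

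# Supplementary Materials

## 7 Proofs

### 7.1 Proof of Theorem 4, case 3

For this boundary case only, we use log-concavity (Prékopa, 1971): for nonempty convex $K,K'\subset\mathbb R^d$ and $\theta\in(0,1)$,
$$\gamma\big(\theta K+(1-\theta)K'\big)\ge\gamma(K)^\theta\,\gamma(K')^{1-\theta}.$$
Let $J=\inf_tZ_t$. Since $P^*<1$, there is $x>0$ with $P(J\ge x)>0$. Each finite minimum $J_k=\min_{j\le k}Z_{t_j}$ is distributed as a concave function of a standard Gaussian vector. Applying log-concavity to its superlevel sets gives
$$P(J_k\ge\theta x)\ge P(J_k\ge x)^\theta\,P(J_k\ge0)^{1-\theta}.$$
As $J_k\downarrow J$, the same inequality holds for $J$. Letting $\theta\downarrow0$ yields $P(J>0)\ge P(J\ge0)$. Hence $P(J=0)=0$, and $P^*=P(J<0)\le P^\dagger$. ∎

### 7.2 Proof of Theorem 5

Since $\sum_r\epsilon_r=\epsilon$, for AMC and AB it suffices to bound each error probability in round $r$ by $\epsilon_r$.

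*AMC.* We rederive the two bounds of Okamoto (1959) that are needed. Binomial laws increase stochastically with their success probability, so we may assume $P^*=\alpha$. The two error events are $\{\widehat P_r<x_-\}$ and $\{\widehat P_r>x_+\}$, where
$$x_-=\alpha-c_r\sqrt{\alpha(1-\alpha)},\qquad x_+=(\sqrt\alpha+c_r/2)^2.$$
An event whose threshold $x$ lies outside $(0,1)$ is empty. Otherwise, on that event, the likelihood ratio of $M_r$ Bernoulli($x$) trials to $M_r$ Bernoulli($\alpha$) trials is at least $e^{M_rD(x)}$, where
$$D(x)=x\log\frac x\alpha+(1-x)\log\frac{1-x}{1-\alpha}=\int_\alpha^x\frac{x-z}{z(1-z)}\,dz.$$
So the event has probability at most $e^{-M_rD(x)}$.

For $z\le\alpha\le\frac12$ we have $z(1-z)\le\alpha(1-\alpha)$. For $z\le x$ the integrand is at least $x/z-1\ge2(\sqrt{x/z}-1)$. These two estimates give, respectively,
$$D(x_-)\ge\frac{(\alpha-x_-)^2}{2\alpha(1-\alpha)}=\frac{c_r^2}2,\qquad D(x_+)\ge2\big(\sqrt{x_+}-\sqrt\alpha\big)^2=\frac{c_r^2}2.$$
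Finally, $e^{-M_rc_r^2/2}=\epsilon_r$.

*AB.* The map $q\mapsto1-\Phi((1-q)/\widetilde\sigma)$ is increasing. Hence $\widehat P_r^+<\alpha\le P^\dagger$ forces $q_r^+<\widetilde m$, and $\widehat P_r^->\alpha\ge P^\dagger$ forces $q_r^->\widetilde m$. Each of these events has probability at most $\epsilon_r$.

*ABM.* If $P^*\ge\alpha$, then $P^\dagger\ge\alpha$. This follows from Theorem 4 when $\widetilde m\le1$, and from $P^\dagger>\frac12\ge\alpha$ otherwise. Adding the error probabilities of AMC and AB, each at most $\epsilon/2$, proves the first claim. The second claim is that of AMC. ∎

### 7.3 Further proofs

Theorem 2 of Tebbe et al. lists two more tail bounds, which the safety bound does not use. Let $X$, $S$ and $\sigma$ be as in our Theorem 2, and let $u\ge0$.

The first replaces $1-\Phi(u/\sigma)$ by $\frac12e^{-u^2/(2\sigma^2)}$. It follows by integrating $\varphi(x+z)\le e^{-x^2/2}\varphi(z)$ over $z\ge0$, with $x=u/\sigma$.

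The second is $P(S>\mathbb ES+u)\le e^{-u^2/(2\sigma^2)}$. Its standard Brownian proof goes back to Cirel'son et al. (1976). Take $f$ from the proof of Theorem 2, and set $F(s,x)=\mathbb Ef(x+W_{1-s})$. Then $|\nabla F|\le\sigma$, and Itô's formula gives
$$f(W_1)-\mathbb Ef(W_1)=\int_0^1\nabla F(s,W_s)\cdot dW_s.$$
By (2), $\mathbb Ee^{\theta(S_k-\mathbb ES_k)}\le e^{\theta^2\sigma^2/2}$. Markov's inequality with $\theta=u/\sigma^2$, together with $\mathbb ES_k\le\mathbb ES$, yields $P(S_k>\mathbb ES+u)\le e^{-u^2/(2\sigma^2)}$. Letting $k\to\infty$ completes the proof. ∎
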